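\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An additive convergence test for infinite matrix products\\
with uniformly $\ell$-paracontracting blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the sequences of matrices
$$ A_n=\begin{bmatrix} I & B_n\\ 0 & C_n\end{bmatrix},$$
with arbitrary $B_n$ and uniformly $\ell$-paracontracting $C_n$, for which all
the right products $A_jA_{j+1}\cdots$ converge. The test involves only sums of
the factors, and the identity block may be absent. For uniformly contracting
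$C_n$ it reduces to a theorem of Holtz. It also gives a criterion for strong
ergodicity of cut-balanced Markov chains whose diagonal entries are bounded away
from zero.
\end{abstract}

{\footnotesize
\noindent{\bf Key words.} Infinite matrix products, LCP sets, paracontracting
matrices, strong ergodicity.

\smallskip
\noindent{\bf AMS subject classification.} 15A60, 40A20, 60J10\par}

\section{Introduction}

This note concerns right infinite products of complex $d\times d$ matrices
\begin{equation}\label{form}
A=\begin{bmatrix} I_s & B\\ 0 & C\end{bmatrix},\qquad 0\le s<d,
\end{equation}
where $C$ has order $q:=d-s$. We allow $s=0$, in which case $A=C$ has no
prescribed block structure.

Holtz~\cite{H} proved that, if $\|C_n\|\le r<1$ in some submultiplicative norm,
then the convergence of $A_1A_2\cdots$ is equivalent to that of
$B_n(I-C_n)^{-1}$. Without uniform contraction this test can fail or be
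meaningless. For the scalars $C_n=1-1/n$ and $B_n=(-1)^n/n$, the product
converges, although $B_n(1-C_n)^{-1}=(-1)^n$. For $C_n=I$, the inverse does not
exist, and what matters is the series $\sum B_n$.

We give one test that covers all these cases. Following Beyn and
Elsner~\cite{BE}, call a set $\cC\subset\C^{q\times q}$ {\em uniformly
$\ell$-paracontracting\/} if there are a vector norm and a constant
$\gamma\in(0,1]$ such that
\begin{equation}\label{para}
\|Cx\|\le\|x\|-\gamma\|x-Cx\|\qquad\text{for all }C\in\cC,\ x\in\C^q .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm or the operator norm it induces.
Let ${\rm var}(x)$ be the supremum of the lengths $\sum_i|x_i-x_{i-1}|$ of the
finite paths $x_0=x$, $x_i\in\cC x_{i-1}$. Then (\ref{para}) holds for some norm
and some $\gamma$ exactly when ${\rm var}$ is bounded on the unit sphere
(cf.~\cite{VEB}). Indeed, (\ref{para}) telescopes along a path. Conversely, the
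norm $\|x\|:=|x|+2\,{\rm var}(x)$ satisfies $\|Cx\|\le\|x\|-|x-Cx|$, because
${\rm var}(x)\ge|x-Cx|+{\rm var}(Cx)$.

Uniformly contracting sets satisfy (\ref{para}). So does every finite LCP set,
that is, every finite set whose left infinite products all converge~\cite{DL}:
Vladimirov, Elsner and Beyn~\cite{VEB} showed that its paths have uniformly
bounded length in the above sense. Any finite set of orthogonal projections is an
example. Condition (\ref{para}) also passes to the convex hull of $\cC\cup\{I\}$.
Thus the $C_n$ may have different fixed spaces, need not commute, and may
contract different directions at unrelated and arbitrarily slow rates.

Sufficient conditions for the convergence of products of nonexpansive matrices
are given in~\cite{BEN,NS}. Vladimirov~\cite{V} showed that all right products
from a finite LCP set converge exactly when the set satisfies a transversality
condition. The closest precedent for the form of our test is in stochastic
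approximation. For $C_n=(1-t_n)I$ with nonsummable step sizes $t_n\to0$,
condition (\ref{negl}) below is a form of the noise condition of Kushner and
Clark~\cite{KC}, which is known to be necessary and sufficient for
convergence~\cite{WCK}. There the single sequence $(t_n)$ sets the time scale.
Under (\ref{para}), each vector has a time scale of its own. The main step in
our proof, Lemma~\ref{fan}, shows that finitely many vectors account for all
these scales, even if $\cC$ is infinite.

The hypothesis is best possible in the following sense. If $s\ge1$ and some
member of $\cC$ does not have the eigenvalue $1$, then test (b) below is valid
for all sequences with $C_n\in\cC$ only if $\cC$ satisfies (\ref{para}); see
Corollary~\ref{sharp}.

\section{An additive convergence test}

Given a sequence $(A_n)_{n\ge1}$ of matrices (\ref{form}), put
$$ P_n:=A_1\cdots A_n,\qquad G_n:=I-C_n,\qquad
N:=\Big\{x\in\C^q:\ \sum_{k=1}^\infty|G_kx|<\infty\Big\}. $$
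The set $N$ is a subspace. Call a sequence $(Z_k)$ of matrices of a fixed size,
with $q$ columns, {\em negligible\/} if
\begin{equation}\label{negl}
\lim_{m\to\infty}\ \sup_{n\ge m}\
\frac{\big|\sum_{k=m+1}^nZ_kx\big|}{1+\sum_{k=m+1}^n|G_kx|}=0
\end{equation}
for every $x\in\C^q$. Sums of negligible sequences are negligible, and so are
their left multiples by a fixed matrix. Neither $N$ nor negligibility depends on
finitely many initial terms.

\begin{theorem}\label{main}
Let $(A_n)$ be a sequence of matrices (\ref{form}) whose blocks $C_n$ belong to
a uniformly $\ell$-paracontracting set $\cC$. Then the inverses
$$ R_{mn}:=\Big(I+\sum_{k=m+1}^n(I-A_k)\Big)^{-1},\qquad 0\le m\le n, $$
exist, and the following hold.
\begin{enumerate}
\item[\rm 1.] These conditions are equivalent:
\begin{enumerate}
\item[\rm (a)] the product $A_{j+1}A_{j+2}\cdots$ converges for every $j\ge0$;
\item[\rm (b)] there are $X\in\C^{s\times q}$ and a projection $E$ of $\C^q$
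onto $N$ such that $(B_k-XG_k)$ and $(EG_k)$ are negligible;
\item[\rm (c)] $R_{0m}R_{mn}$ has a limit as $n\ge m\to\infty$.
\end{enumerate}
\item[\rm 2.] If $N=\{0\}$, they are also equivalent to the convergence of the
single sequence $(P_n)$. When they hold,
$$ \lim_{n\to\infty}P_n=\begin{bmatrix} I & X\\ 0&0\end{bmatrix},\qquad
X=\lim_{n\to\infty}\Big(\sum_{k=1}^nB_k\Big)\Big(\sum_{k=1}^n(I-C_k)\Big)^{-1}.$$
\item[\rm 3.] For any $N$, the sequence $(P_n)$ tends to a given matrix
$P=\left[\begin{smallmatrix} I&X\\0&F\end{smallmatrix}\right]$ if and only if
$(B_k-XG_k)$ and $(FG_k)$ are negligible and $P_n\to P$ on $\{0\}\oplus N$.
\end{enumerate}
In all these statements, it suffices to check (\ref{negl}) on a finite set of
vectors that depends only on $\cC$.
\end{theorem}

The projection $E$ need not be orthogonal. All starting points appear in (a)
because, for $N\ne\{0\}$, a singular factor can hide the divergence of a tail
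(take $s=0$ and $A_1=0$). For invertible factors, (a) simply says that $(P_n)$
converges.

To recover the theorem of~\cite{H}, suppose that $\|C_n\|\le r<1$ and take a
compatible vector norm. Then (\ref{para}) holds with $\gamma=(1-r)/(1+r)$, and
$(1-r)\|x\|\le\|G_kx\|\le(1+r)\|x\|$. Hence $N=\{0\}$, and the negligible
sequences are precisely the null sequences. So (b) says that
$B_k(I-C_k)^{-1}\to X$.

The proof rests on two inequalities and three lemmas. For $0\le m\le n$, write
$G_{mn}:=\sum_{k=m+1}^nG_k$, define $B_{mn}$ and $Z_{mn}$ likewise, and put
$$ J_{mn}:=(I+G_{mn})^{-1},\qquad Q_{mn}:=C_{m+1}\cdots C_n,\qquad Q_{nn}:=I. $$
Let $\cG$ be the convex cone generated by $I$ and the matrices $I-C$,
$C\in\cC$. There is a constant $\kappa\ge1$ such that, for all $x$,
\begin{align}
\sum_i|H_ix|&\le\kappa\Big|\sum_iH_ix\Big|
 \qquad\text{for every finite family of } H_i\in\cG, \label{cancel}\\
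|Q_{mn}x|+\sum_{k=m+1}^n|G_kQ_{kn}x|&\le\kappa|x|. \label{bv}
\end{align}
To see (\ref{cancel}), take a linear functional $f$ of dual norm one with
$f(x)=\|x\|$. By (\ref{para}), ${\rm Re}\,f(Hx)\ge\gamma\|Hx\|$ for every
generator $H$ of $\cG$, hence for every $H\in\cG$. Add these inequalities and use
the equivalence of norms. Inequality (\ref{bv}) follows by telescoping
(\ref{para}).

By (\ref{cancel}), $I+H$ is invertible and $|(I+H)^{-1}|\le\kappa$ for
$H\in\cG$. In particular, $J_{mn}$ and $R_{mn}$ exist, and
\begin{equation}\label{res}
R_{mn}=\begin{bmatrix} I& B_{mn}J_{mn}\\ 0&J_{mn}\end{bmatrix}.
\end{equation}

\begin{lemma}\label{fan}
There are a finite set $\Omega\subset\C^q$, a constant $c$, and Lipschitz
functions $\varphi_a:\C^q\to[0,\infty)$, $a\in\Omega$, with $\varphi_a(0)=0$, such
that
\begin{equation}\label{atoms}
x=\sum_{a\in\Omega}\varphi_a(x)\,a,\qquad
\sum_{a\in\Omega}\varphi_a(x)\,|Ha|\le c\,|Hx|
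\qquad\text{for all }x\in\C^q,\ H\in\cG .
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: vectors on which a whole family is bounded.}
Put $\delta:=1/(2q\kappa)$. For a $q\times j$ matrix $U$ with orthonormal
columns, let
$$ \cG_U:=\{H\in\cG:\ |U^*Hx|\le\delta(|x|+|Hx|)\ \text{ for all }x\}. $$
We claim that there are $j$ linearly independent vectors $v$ each of which
satisfies $|Hv|\le\kappa$ for all $H\in\cG_U$.

Fix a column $u$ of $U$, and consider the compact convex set
$$ D:=\{v:\ |v|\le\kappa,\ |U^*(u-v)|\le\delta\kappa\}. $$
Let $H_1,\dots,H_l\in\cG_U$, and let $\lambda=(\lambda_1,\dots,\lambda_l)$ be a
probability vector. By (\ref{cancel}), the vector
$v:=(I+\sum_i\lambda_iH_i)^{-1}u$ satisfies
$|v|+\sum_i\lambda_i|H_iv|\le\kappa$. It lies in $D$, since
$$ |U^*(u-v)|\le\sum_i\lambda_i|U^*H_iv|
\le\delta\Big(|v|+\sum_i\lambda_i|H_iv|\Big)\le\delta\kappa . $$
The function $\sum_i\lambda_i|H_iv|$ is continuous, convex in $v$ and linear in
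$\lambda$. So the minimax theorem gives
$$ \min_{v\in D}\max_i|H_iv|
=\max_\lambda\min_{v\in D}\sum_i\lambda_i|H_iv|\le\kappa . $$
By compactness, one $v\in D$ satisfies $|Hv|\le\kappa$ for all $H\in\cG_U$.
Choosing such a vector for each column of $U$, we obtain a $q\times j$ matrix
$V_U$ with $|I-U^*V_U|\le\sqrt j\,\delta\kappa\le1/2$. Its columns are therefore
independent, which proves the claim.

{\em Step 2: finitely many bases suffice.}
For each $j=1,\dots,q$, choose a finite $\delta$-net in the compact set of
$q\times j$ matrices with orthonormal columns. Let $\cV$ be the finite set of all
columns of the matrices $V_U$, with $U$ in these nets.

Let $H\in\cG$ be invertible, with singular values
$0<\sigma_1\le\dots\le\sigma_q$. Fix $j$. Let $U_0$ consist of orthonormal left
singular vectors for $\sigma_1,\dots,\sigma_j$, and take $U$ in the net with
$|U-U_0|\le\delta$. For $H':=(\delta/\sigma_j)H$ we have
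$$ |U^*H'x|\le|U_0^*H'x|+\delta|H'x|\le\delta|x|+\delta|H'x|, $$
so $H'\in\cG_U$. Thus $\cV$ contains $j$ independent vectors $v$ with
$|Hv|\le\kappa\sigma_j/\delta$. Since this holds for each $j$, we can choose
successively independent $v_1,\dots,v_q\in\cV$ with
$|Hv_j|\le\kappa\sigma_j/\delta$.

Put $V:=[v_1\ \cdots\ v_q]$ and $M:=HV\,{\rm diag}(\sigma_j)^{-1}$. The columns
of $M$ have length at most $\kappa/\delta$. Moreover, $|\det M|=|\det V|$ takes
only finitely many values, all positive. Hence $|M|$ and $|M^{-1}|$ are bounded
independently of $H$. As $H=M\,{\rm diag}(\sigma_j)V^{-1}$, there is a constant
$c_1$, independent of $H$, such that
\begin{equation}\label{diag}
c_1^{-1}|Hx|\le\sum_{j=1}^q\sigma_j
\big(|{\rm Re}\,(V^{-1}x)_j|+|{\rm Im}\,(V^{-1}x)_j|\big)\le c_1|Hx|
\qquad\text{for all }x .
\end{equation}
For singular $H\in\cG$, apply this to $H+tI$ and let $t\downarrow0$ along a
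sequence on which $V$ is constant. This gives (\ref{diag}) for every $H\in\cG$.

{\em Step 3: the functions $\varphi_a$.}
Let $\cF$ be the finite set of real-linear functionals
${\rm Re}\,(V^{-1}x)_j$ and ${\rm Im}\,(V^{-1}x)_j$, where $V$ ranges over the
invertible matrices with columns in $\cV$. Then $\sum_{f\in\cF}|f(x)|$ is a norm
on $\R^{2q}=\C^q$ whose unit ball is a polytope. Triangulate the boundary of this
polytope, and let $\Omega$ be the set of vertices of the triangulation.

Every $x$ has a unique representation $x=\sum_a\varphi_a(x)a$ with nonnegative
coefficients supported on the vertices of one simplex. Each $\varphi_a$ is
continuous, and is linear on the cone over each of the finitely many simplices.
Hence it is Lipschitz. The norm equals one on every simplex, so
$$ \sum_{f\in\cF}|f(x)|=\sum_a\varphi_a(x)
=\sum_{f\in\cF}\sum_a\varphi_a(x)|f(a)| . $$
Therefore each of the triangle inequalities
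$|f(x)|\le\sum_a\varphi_a(x)|f(a)|$, $f\in\cF$, is an equality. Together with
(\ref{diag}), this gives (\ref{atoms}) with $c=c_1^2$.
\end{proof}

The next lemma replaces products by sums.

\begin{lemma}\label{sums}
Put $W_{mn}:=\sum_{k=m+1}^nZ_kQ_{kn}$. The following are equivalent:
\begin{enumerate}
\item[\rm (i)] $(Z_k)$ is negligible;
\item[\rm (ii)] (\ref{negl}) holds for every $x\in\Omega$;
\item[\rm (iii)] $\eta_m:=\sup_{n\ge m}|W_{mn}|\to0$;
\item[\rm (iv)] $\zeta_m:=\sup_{n\ge m}|Z_{mn}J_{mn}|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Assume (ii), and let $\varepsilon>0$. For all large $m$,
\begin{equation}\label{window}
|Z_{ij}a|\le\varepsilon\Big(1+\sum_{k=i+1}^j|G_ka|\Big)
\qquad\text{whenever } m\le i\le j,\ a\in\Omega .
\end{equation}
Fix such an $m$, an index $n>m$ and a unit vector $x$. Put $x_k:=Q_{kn}x$, so that
$x_k-x_{k-1}=G_kx_k$. Let $L$ be a common Lipschitz constant of the $\varphi_a$.

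We use the classical decomposition of a function into its level sets. Fix
$a\in\Omega$ and put $h_k:=\varphi_a(x_k)$. For $t>0$, let $\nu(t)$ be the number
of maximal intervals of integers in $S_t:=\{k:\ m<k\le n,\ h_k>t\}$. Counting
their left endpoints and using (\ref{bv}), we get
$$ \int_0^\infty\nu(t)\,dt=h_{m+1}+\sum_{k=m+2}^n(h_k-h_{k-1})^+
\le L\Big(|x_{m+1}|+\sum_{k=m+2}^n|G_kx_k|\Big)\le L\kappa . $$
Applying (\ref{window}) to each of these intervals gives
$$ \Big|\sum_{k=m+1}^nh_kZ_ka\Big|
=\Big|\int_0^\infty\sum_{k\in S_t}Z_ka\,dt\Big|
\le\varepsilon\Big(L\kappa+\sum_{k=m+1}^n\varphi_a(x_k)|G_ka|\Big). $$
Now sum over $a$. By (\ref{atoms}) and (\ref{bv}),
$$ |W_{mn}x|\le\varepsilon\Big(L\kappa\,\#\Omega+c\sum_{k=m+1}^n|G_kx_k|\Big)
\le\varepsilon\kappa\,(L\,\#\Omega+c). $$
This proves (iii).

Next, summing the identities $Z_k=W_{mk}-W_{m,k-1}+W_{m,k-1}G_k$ and using
(\ref{cancel}), we obtain
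$$ |Z_{mn}x|\le\eta_m\Big(|x|+\sum_{k=m+1}^n|G_kx|\Big)
\le\kappa\eta_m|(I+G_{mn})x| . $$
Thus $\zeta_m\le\kappa\eta_m$, and (iii) implies (iv). Finally, (iv) implies (i)
because $|Z_{mn}x|\le\zeta_m|x+G_{mn}x|$.
\end{proof}

If $(Z_k)$ is negligible and $x\in N$, then $\sum_kZ_kx$ converges, by
(\ref{negl}) and the Cauchy criterion. The last lemma shows that, for negligible
$(Z_k)$, convergence to zero need only be verified on $N$.

\begin{lemma}\label{zero}
\begin{enumerate}
\item[\rm (A)] Let $Y_n=Y_{n-1}C_n+Z_n$ for all $n>j$. Then $Y_n\to0$ if and only
if $(Z_k)$ is negligible and $Y_nx\to0$ for all $x\in N$. Whenever $(Z_k)$ is
negligible, $(Y_nx)$ converges for all $x\in N$.
\item[\rm (B)] If $(Z_k)$ is negligible and a matrix $Y$ satisfies
$(Y+Z_{0n})x\to0$ for all $x\in N$, then $(Y+Z_{0n})J_{0n}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(A) For $j\le m\le n$,
\begin{equation}\label{voc}
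Y_n=Y_mQ_{mn}+W_{mn}.
\end{equation}
If $Y_n\to0$, then $\eta_m\to0$ by (\ref{bv}), so $(Z_k)$ is negligible.

Conversely, let $(Z_k)$ be negligible. Then $(Y_n)$ is bounded, by (\ref{voc})
and Lemma~\ref{sums}. For $x\in N$, the differences
$Y_kx-Y_{k-1}x=Z_kx-Y_{k-1}G_kx$ form a convergent series, so $(Y_nx)$ converges.
Suppose that all these limits are zero, and take any $x\in\C^q$. Choose a
subsequence of indices $n$ along which $|Y_nx|$ tends to its upper limit and
$Q_{kn}x$ tends to a vector $x_k$ for every $k$. By (\ref{bv}),
$\sum_k|G_kx_k|<\infty$. Since $x_k-x_{k-1}=G_kx_k$, the vectors $x_k$ have a
limit $x_\infty$. By (\ref{atoms}),
$$ \sum_k\varphi_a(x_k)|G_ka|<\infty\qquad\text{for all }a\in\Omega . $$
Hence $a\in N$ whenever $\varphi_a(x_\infty)>0$, and so $x_\infty\in N$. Now
(\ref{voc}) gives, for all large $m$,
$$ \limsup_n|Y_nx|\le|Y_mx_\infty|+|Y_m|\,|x_m-x_\infty|+\eta_m|x| . $$
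The right side tends to zero as $m\to\infty$.

(B) Fix $u$ and put $v_n:=J_{0n}u$. By (\ref{cancel}),
$|v_n|+\sum_{k\le n}|G_kv_n|\le\kappa|u|$. Choose a subsequence along which
$|(Y+Z_{0n})v_n|$ tends to its upper limit and $v_n$ tends to some $v$. The last
inequality shows that $v\in N$. It also gives
$|Z_{mn}v_n|\le\zeta_m|v_n+G_{mn}v_n|\le\kappa\zeta_m|u|$. Therefore
$$ \limsup_n|(Y+Z_{0n})v_n|\le|(Y+Z_{0m})v|+\kappa\zeta_m|u|, $$
and the right side again tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A hat over an $s\times q$ matrix will mean that $q$ zero rows are appended. Fix
$j\ge0$, and let $U_n$ consist of the last $q$ columns of $A_{j+1}\cdots A_n$.
The other columns are constant. Since $U_n=U_{n-1}C_n+\hat B_n$, every
$d\times q$ matrix $U$ satisfies
\begin{equation}\label{rec}
U_n-U=(U_{n-1}-U)C_n+(\hat B_n-UG_n).
\end{equation}
So Lemma~\ref{zero}(A) proves part 3, for $(P_n)$ and for each tail product. The
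assertion about a finite set of vectors is contained in Lemma~\ref{sums}.

{\em Necessity of\/} (b). Assume (a), and put $F_j:=\lim_nQ_{jn}$. By part 3,
$(B_k-XG_k)$ is negligible for some $X$, and $(F_jG_k)_k$ is negligible for each
$j$. From $Q_{jn}-Q_{j,n-1}=-Q_{j,n-1}G_n$ we get
$$ |F_jx-x|\le\kappa\sum_{k>j}|G_kx|\qquad\text{for }x\in N. $$
Thus $F_j$ is injective on $N$ for large $j$. For such a $j$, choose a matrix $T$
with range in $N$ such that $TF_jx=x$ on $N$. Then $E:=TF_j$ is the required
projection.

{\em Sufficiency of\/} (b). Assume (b). For every $d\times q$ matrix $T$,
\begin{equation}\label{family}
(\hat B_k-UG_k)\ \text{ is negligible, where }\ U:=\hat X+TE .
\end{equation}
Fix $j$. By (\ref{rec}) with $U=\hat X$ and Lemma~\ref{zero}(A), the limit
$T:=\lim_n(U_n-\hat X)E$ exists. With this $T$, the matrix $U$ in (\ref{family})
satisfies $U_nx\to Ux$ for all $x\in N$. A second use of (\ref{rec}) and
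Lemma~\ref{zero}(A) gives $U_n\to U$. This proves (a).

{\em Equivalence of\/} (b) {\em and\/} (c). Let
$\Delta:=\left[\begin{smallmatrix}0\\ I_q\end{smallmatrix}\right]$. By
(\ref{res}), the last $q$ columns of $R_{0m}$ form the matrix
$V_m:=(\Delta+\hat B_{0m})J_{0m}$, and those of $R_{0m}R_{mn}$ form
$(V_m+\hat B_{mn})J_{mn}$. For any $U$,
$$ (V_m+\hat B_{mn})J_{mn}-U=(V_m-U)J_{mn}+(\hat B_{mn}-UG_{mn})J_{mn}. $$
As $J_{mm}=I$ and $|J_{mn}|\le\kappa$, Lemma~\ref{sums} shows that (c) is
equivalent to the following statement:
\begin{equation}\label{cprime}
(V_m)\ \text{ has a limit $U$, and }\ (\hat B_k-UG_k)\ \text{ is negligible.}
\end{equation}
Define $\Gamma:N\to\C^q$ by $\Gamma x:=x+\sum_{k\ge1}G_kx$.

Assume (b). We first show that $E\Gamma:N\to N$ is bijective. If it were not onto,
there would be a row vector $y=yE\ne0$ with $y\Gamma=0$. The sequence $(yG_k)$ is
negligible, so Lemma~\ref{zero}(B) would give $y=(y+yG_{0n})J_{0n}\to0$, a
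contradiction. For $x\in N$, the series $\sum_kB_kx$ converges, because
$\sum_k(B_k-XG_k)x$ and $\sum_kG_kx$ do. Since $E\Gamma$ is injective, we can
choose $T$ in (\ref{family}) so that
$$ U\Gamma x=\Delta x+\sum_{k\ge1}\hat B_kx\qquad\text{for all }x\in N. $$
Then Lemma~\ref{zero}(B) yields
$$ V_n-U=(\Delta-U+\hat B_{0n}-UG_{0n})J_{0n}\to0, $$
and (\ref{cprime}) holds.

Conversely, assume (\ref{cprime}) and write
$U=\left[\begin{smallmatrix}X\\ F\end{smallmatrix}\right]$. Then
$F=\lim_nJ_{0n}$, and both $(B_k-XG_k)$ and $(FG_k)$ are negligible. Passing to
the limit in $x=J_{0n}(x+G_{0n}x)$ gives $x=F\Gamma x$ on $N$. Hence
${\rm rank}\,F\ge\dim N$. Suppose that a vector $y$ in the row space of $F$
vanishes on $N$. Lemma~\ref{zero}(A), applied to the constant sequence
$y=yC_n+yG_n$, shows that $y=0$. So the restriction of $F$ to $N$ has the same
rank as $F$, and is therefore injective. As before, a left multiple of $F$ is a
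projection onto $N$, and (b) follows.

{\em The case $N=\{0\}$.} Here $E=0$. If $(P_n)$ converges, part 3 gives (b).
If (b) holds, then $U=\hat X$ in (\ref{family}), and the arguments above give
$U_n\to\hat X$ and $V_n\to\hat X$. The first relation identifies $\lim P_n$. The
second says that $B_{0n}J_{0n}\to X$ and $J_{0n}\to0$. Thus
$G_{0n}J_{0n}=I-J_{0n}\to I$, the matrix $G_{0n}$ is invertible for large $n$,
and
$$ B_{0n}G_{0n}^{-1}=(B_{0n}J_{0n})(G_{0n}J_{0n})^{-1}\to X . $$
This proves part 2.
\end{proof}

We draw two consequences. The first uses the case $s=0$, for a class in which the
test vectors can be listed. For a row-stochastic matrix $A_k=(a_{ij}(k))$ and a
set $S\subset\{1,\dots,d\}$, put
$$ \alpha_k(S):=\sum_{i\in S,\ j\notin S}a_{ij}(k). $$
Let $\one_S$ be the indicator column of $S$, and $\one$ the column of ones. Left
products under the hypotheses below are studied in~\cite{TN,BM}. We treat right
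products, which govern the distribution of the Markov chain. The function $p$ in
the proof is adapted from Hendrickx and Tsitsiklis~\cite{HT}.

\begin{corollary}\label{markov}
Let $A_k$ be row-stochastic matrices. Suppose that there are $\mu>0$ and $K\ge1$
such that $a_{ii}(k)\ge\mu$ and $\alpha_k(S^c)\le K\alpha_k(S)$ for all $i,k,S$.
Let $\pi$ be a probability row vector. Then all the products
$A_{m+1}A_{m+2}\cdots$, $m\ge0$, converge to $\one\pi$ if and only if every
nonempty proper subset $S$ satisfies $\sum_k\alpha_k(S)=\infty$ and
\begin{equation}\label{flow}
\lim_{m\to\infty}\ \sup_{n\ge m}\
\frac{\big|\sum_{k=m+1}^n\sum_{i\in S,\,j\notin S}
\big(\pi_ia_{ij}(k)-\pi_ja_{ji}(k)\big)\big|}
{1+\sum_{k=m+1}^n\alpha_k(S)}=0 .
\end{equation}
\end{corollary}

\begin{proof}
Here $G_k=I-A_k$. The $\ell_1$-norm of $G_k\one_S$ is
$\alpha_k(S)+\alpha_k(S^c)$, so $|G_k\one_S|$ and $\alpha_k(S)$ agree up to
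constant factors. Put $\theta:=\min\{1/(2K),\mu/(2d)\}$ and
$$ p(x):=\max_\tau\sum_{i=1}^d\theta^ix_{\tau(i)},\qquad x\in\R^d, $$
where $\tau$ ranges over the permutations. The maximum is attained when the
entries are in decreasing order. The function $p$ is sublinear, and
$|p(x)|\le\max_i|x_i|$.

Let $S$ have $l$ elements, $0<l<d$, and put $z:=A_k\one_S\in[0,1]^d$. For any
$\tau$,
$$ p(\one_S)-\sum_i\theta^iz_{\tau(i)}
=\sum_{i\le l}\theta^i(1-z_{\tau(i)})-\sum_{i>l}\theta^iz_{\tau(i)} . $$
If $\tau$ maps $\{1,\dots,l\}$ onto $S$, this is at least
$\theta^l(\alpha_k(S)-\theta\alpha_k(S^c))\ge\theta^l\alpha_k(S)/2$. Otherwise
$z_{\tau(i)}\le1-\mu$ for some $i\le l$, and it is at least
$\theta^l(\mu-d\theta)\ge\theta^l\mu/2$. As $\alpha_k(S)\le d$, there is a
constant $\beta>0$ such that
$p(\one_S)-p(A_k\one_S)\ge\beta|G_k\one_S|$ for all $k$ and $S$.

Write a real vector as $x=t\one+\sum_St_S\one_S$, where $t_S>0$ and $S$ ranges
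over the nonempty proper upper level sets of $x$. Then
$p(x)=tp(\one)+\sum_St_Sp(\one_S)$, while
$p(A_kx)\le tp(\one)+\sum_St_Sp(A_k\one_S)$. Hence
\begin{equation}\label{levels}
\beta|G_kx|\le\beta\sum_St_S|G_k\one_S|\le p(x)-p(A_kx)\le p(G_kx)\le|G_kx| .
\end{equation}
Stochastic matrices do not increase $\max_i|x_i|$, so telescoping (\ref{levels})
gives ${\rm var}(x)\le2|x|/\beta$. Complex vectors are handled by taking real and
imaginary parts. Thus $\{A_k\}$ is uniformly $\ell$-paracontracting.

By (\ref{levels}), $|G_kx|$ and $\sum_St_S\alpha_k(S)$ agree up to constant
factors. It follows that $N=\C\one$ exactly when all the series
$\sum_k\alpha_k(S)$ diverge. It also follows that $(\pi G_k)$ is negligible
exactly when it satisfies (\ref{negl}) for the vectors $\one_S$, and this is
condition (\ref{flow}).

If all the products converge to $\one\pi$, then $(\pi G_k)$ is negligible by part
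3 of Theorem~\ref{main}. Moreover, the proof of the necessity of (b) shows that
$\one\pi$ is injective on $N$, so $N=\C\one$. Conversely, if $N=\C\one$ and
$(\pi G_k)$ is negligible, then part 3 applies to every tail with $F=\one\pi$.
\end{proof}

The second consequence determines the sets for which test (b) is valid. The proof
uses the standard uniform boundedness argument of summability theory. For finite
sets, a related description by bounded affine semigroups is recorded in~\cite{V}.

\begin{corollary}\label{sharp}
Let $s\ge1$, and let $\cC\subset\C^{q\times q}$ contain a matrix $C_0$ with
$I-C_0$ invertible. The following statements about sequences (\ref{form}) with
all $C_n\in\cC$ are equivalent:
\begin{enumerate}
\item[\rm (i)] $\cC$ is uniformly $\ell$-paracontracting;
\item[\rm (ii)] conditions {\rm (a)} and {\rm (b)} of Theorem~\ref{main} are
equivalent for every such sequence;
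\item[\rm (iii)] $(P_n)$ converges whenever $N=\{0\}$ and $B_n=L_n(I-C_n)$ for a
convergent sequence $(L_n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By the theorem, (i) implies (ii). If $L_k\to X$, then $((L_k-X)G_k)$ is
negligible, so (ii) implies (iii).

Suppose that (i) fails. Then there are finite paths of arbitrarily large length
that start at unit vectors. Take a sequence of such paths with lengths tending to
infinity. List the matrices of each path in reverse order, and concatenate the
lists, putting a copy of $C_0$ after each. The resulting sequence $(C_n)$ has
$N=\{0\}$ and
$$ \sup_n\ \sup_{|x|=1}\ \sum_{k=1}^n|G_kQ_{kn}x|=\infty . $$
For $B_k=L_kG_k$, the upper right block of $P_n$ is $\sum_{k=1}^nL_kG_kQ_{kn}$.
Regard it as a linear map on the Banach space of null sequences $(L_k)$ of
$s\times q$ matrices. Given a unit vector $x$, we can choose $L_1,\dots,L_n$ of
norm at most one with $L_kG_kQ_{kn}x=|G_kQ_{kn}x|e_1$, where $e_1$ is the first
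coordinate vector of $\C^s$. Hence the norms of these maps are unbounded. By the
Banach--Steinhaus theorem, $(P_n)$ is unbounded for some null sequence $(L_k)$.
So (iii) fails.
\end{proof}

\end{document}
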